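\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{thm-restate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\Z}{\mathbf{Z}}

\begin{document}

\title{An Elementary Proof of the Asymptotic Redundancy of Timestep Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Proof of Timestep Redundancy}
\institute{}

\maketitle

\begin{abstract}
The denoiser of a diffusion model is usually told the timestep at which its input was corrupted. Ch\'avez proved that, when the clean-data energy concentrates away from one and the schedule is finite and injective, withholding the timestep has a vanishing effect on the optimal normalized risk as the dimension grows. His proof expresses the risk gap as a conditional variance and bounds it by resampling the timestep from its posterior. We give a simpler proof: estimate the timestep, pass the estimate to the time-dependent predictor, and clip the output to a ball. The cost of this substitution is controlled by a deterministic inequality, proved by completing a square, and the risk bound follows on taking one expectation. We recover the full theorem under the same assumptions, with the constant $2\sqrt2$ in its finite-dimensional bound reduced to $2$. The inequality also applies to predictors that are not optimal.
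\end{abstract}

\section{Introduction}

Diffusion models~\cite{sohl,ho} generate data with a network trained to remove noise of many different strengths. The network normally receives the timestep together with the corrupted sample. Yet many such models still work when this input is removed~\cite{sun}, which suggests that the sample already carries the necessary information.

Ch\'avez~\cite[Theorem~3]{chavez} made this precise for optimal noise prediction. He bounded the gap between the optimal time-agnostic and time-dependent risks in terms of the probability of misidentifying the timestep, and he showed that this probability vanishes in high dimension. His argument compares the two optimal predictors with each other, so it has to analyze conditional expectations under the posterior law of the timestep.

In this work, we avoid that analysis. To bound an optimal risk from above, it is enough to exhibit one good predictor. We exhibit one whose loss can be bounded sample by sample, with no probability involved. The resulting proof is self-contained and uses no result of~\cite{chavez}.

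\section{Background}\label{sec:background}

We work in the setting of~\cite{chavez}. Let $\mathcal{T}=\{1,\dots,T\}$, and let $\bar\alpha_1,\dots,\bar\alpha_T\in(0,1)$ be distinct noise scales. Neither $T$ nor the scales depend on the dimension $d$. The forward process of a denoising diffusion probabilistic model~\cite{ho} produces the corrupted sample
\begin{equation}\label{eq:forward}
\Z=\sqrt{\bar\alpha_t}\,\mathbf{x}_0+\sqrt{1-\bar\alpha_t}\,\eps ,
\end{equation}
where $t\sim\operatorname{Unif}(\mathcal{T})$, $\mathbf{x}_0\in\R^d$ and $\eps\sim\mathcal{N}(\mathbf{0},\mathbf{I}_d)$ are mutually independent. We write $\|\cdot\|$ for the Euclidean norm and mostly omit $d$ from the notation. The only assumption on the clean data is that, as $d\to\infty$,
\begin{equation}\label{eq:energy}
\frac{\|\mathbf{x}_0\|^2}{d}\xrightarrow{P}C
\qquad\text{for a known constant } C>0,\ C\neq1 .
\end{equation}
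These assumptions are in force throughout.

A \emph{time-dependent predictor} is a measurable map $f:\R^d\times\mathcal{T}\to\R^d$, and a \emph{time-agnostic predictor} is a measurable map $g:\R^d\to\R^d$. Their risks are
\[
R(f)=\E\|\eps-f(\Z,t)\|^2,\qquad R(g)=\E\|\eps-g(\Z)\|^2 .
\]
The optimal risks are $R_{TD}^{(d)}=\min_f R(f)$ and $R_{TA}^{(d)}=\min_g R(g)$. Since conditional means minimize squared error, these are the risks of $\E[\eps\mid\Z,t]$ and $\E[\eps\mid\Z]$, as in~\cite{chavez}. We need no other property of conditional expectation.

\section{The Redundancy of Timesteps via Clipping}

The proof has three steps. We first check that the timestep can be read from the norm of $\Z$. We then use the estimated timestep to build a time-agnostic predictor and bound its loss pointwise. Averaging that bound gives the main theorem. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Asymptotic Recovery of the Timestep}

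The estimator of~\cite{chavez} inverts the approximate relation $\|\Z\|^2/d\approx1+\bar\alpha_t(C-1)$ and rounds to the schedule:
\[
\Phi_d(\mathbf{z})=\min\Big\{1,\max\Big\{0,\frac{\|\mathbf{z}\|^2/d-1}{C-1}\Big\}\Big\},
\qquad
\widehat t_d(\mathbf{z})=\arg\min_{s\in\mathcal{T}}|\Phi_d(\mathbf{z})-\bar\alpha_s| .
\]
Ties are broken by any fixed rule. Its error probability is $p_d=\mathbb{P}(\widehat t_d(\Z)\neq t)$.

\begin{restatable}{theorem}{recoverythm}\label{thm:recovery}
As $d\to\infty$, we have $p_d\to0$.
\end{restatable}

This is the law-of-large-numbers argument of~\cite[Theorems~1 and~2]{chavez}, which we include in condensed form. The new part of the proof is the next step.

\subsection{Pointwise Loss of a Clipped Plug-in Predictor}

Given a time-dependent predictor $f$, the natural time-agnostic candidate is $f(\mathbf{z},\widehat t_d(\mathbf{z}))$. It agrees with $f$ whenever the estimate is right. When the estimate is wrong, however, $f$ is evaluated at a mismatched timestep and its output may be very large. We therefore clip it. For $r>0$, define
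\begin{equation}\label{eq:plugin}
g_r(\mathbf{z})=\Pi_r\big(f(\mathbf{z},\widehat t_d(\mathbf{z}))\big),
\qquad
\Pi_r(\mathbf{v})=
\begin{cases}
\mathbf{v}, & \|\mathbf{v}\|\le r,\\
r\,\mathbf{v}/\|\mathbf{v}\|, & \|\mathbf{v}\|>r .
\end{cases}
\end{equation}

\begin{restatable}{theorem}{pointwisethm}\label{thm:pointwise}
Let $f$ be any time-dependent predictor and let $r>0$. For all $\mathbf{z},\mathbf{e}\in\R^d$, all $s\in\mathcal{T}$ and every real $m\ge\|\mathbf{e}\|-r$,
\[
\|\mathbf{e}-g_r(\mathbf{z})\|^2
\le\|\mathbf{e}-f(\mathbf{z},s)\|^2+2m^2+8r^2\,\mathbf{1}\{\widehat t_d(\mathbf{z})\neq s\}.
\]
\end{restatable}

Theorem~\ref{thm:pointwise} is a statement of Euclidean geometry. The term $2m^2$ accounts for the target $\mathbf{e}$ lying outside the ball of radius $r$. The last term pays for a wrong timestep, at a price that does not depend on $f$.

\subsection{Asymptotic Equivalence of the Optimal Risks}

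We now apply Theorem~\ref{thm:pointwise} to the optimal $f$ and take expectations. With $m=\|\eps\|^2/(4r)$, the two extra terms average to $d(d+2)/(8r^2)$ and $8r^2p_d$. Balancing them gives the main result.

\begin{restatable}{theorem}{equivalencethm}\label{thm:equivalence}
For every $d\ge1$,
\[
0\le\frac{R_{TA}^{(d)}-R_{TD}^{(d)}}{d}
\le\min\Big\{1,\;2\sqrt{\big(1+\tfrac2d\big)p_d}\Big\}.
\]
In particular,
\[
\boxed{\lim_{d\to\infty}\frac{R_{TA}^{(d)}-R_{TD}^{(d)}}{d}=0.}
\]
\end{restatable}

Theorem~\ref{thm:equivalence} contains \cite[Theorem~3]{chavez}, which has the same hypotheses, the same $p_d$, and the larger bound $\min\{1,\,2\sqrt{2(1+2/d)p_d}\}$.

\section{Finite-Dimensional Implications for Arbitrary Predictors}

The theorem of~\cite{chavez} concerns population-optimal predictors. Theorem~\ref{thm:pointwise} does not use optimality, so it also covers, for example, a trained network. The fixed radius $\sqrt d$, which is the typical norm of the noise, already gives a vanishing loss in normalized risk.

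\begin{restatable}{corollary}{arbitrarycor}\label{cor:arbitrary}
For every time-dependent predictor $f$, the time-agnostic predictor $g_{\sqrt d}$ defined by~\eqref{eq:plugin} satisfies
\[
\frac{R(g_{\sqrt d})}{d}\le\frac{R(f)}{d}+\frac4d+8p_d .
\]
\end{restatable}

The corollary is not needed for Theorem~\ref{thm:equivalence}.

\section{Related Work}

The closest work is that of Ch\'avez~\cite{chavez}, to whom the setting, the estimator $\widehat t_d$, its consistency and the equivalence theorem are due. We know of no other earlier proof of that theorem.

Passing an estimated noise level to a conditioned denoiser is a familiar idea. Sun et al.~\cite{sun} test it with a learned noise-level predictor. Kadkhodaie et al.~\cite{kadkhodaie} use a maximum-likelihood plug-in in their Gaussian-mixture experiments, and they prove sampling guarantees for blind models under low intrinsic dimension. Nearest to our strategy, Helbling et al.~\cite{helbling} bound the corresponding gap in flow matching by exhibiting a predictor built from a time estimator. Their result allows continuous time but assumes Gaussian data with a spiked covariance. Shen~\cite{shen} studies minimax rates for estimating the noise level itself, and Sahraee-Ardakan et al.~\cite{sahraee} study the stability of blind samplers.

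Clipping is also classical. It cannot increase the squared loss when the target lies in the clipping range~\cite[Chapter~2]{steinwart}, and truncation is a standard way to handle unbounded targets in nonparametric and online regression~\cite{gyorfi,gerchinovitz}. Theorem~\ref{thm:pointwise} is a vector form of this device. In probability theory, uniform comparisons of conditional expectations given nearby $\sigma$-fields appear in Rogge~\cite{rogge}, who sharpens an inequality of Neveu. We claim no novelty for plug-in estimation or for clipping. Our contribution is the observation that together they prove the theorem of~\cite{chavez} with no analysis of the optimal predictors.

\section{Discussion}

The proof of the risk bound in~\cite{chavez} begins by writing the gap as a conditional variance, using orthogonality and the tower property. It then introduces a conditionally independent copy of $t$ given $\Z$ and symmetrizes. A union bound controls the event that the two timesteps differ, conditional Jensen controls the fourth moment of the difference of the two predictions, and Cauchy--Schwarz combines these estimates.

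None of these steps occurs here. They are replaced by a pointwise inequality, one expectation and the choice of a radius. The two proofs share only the consistency of $\widehat t_d$, the trivial bound $R_{TA}^{(d)}\le d$ and the value of $\E\|\eps\|^4$. Our argument also identifies a time-agnostic predictor that attains the limit.

\section{Conclusion}

We gave an elementary proof that the timestep is asymptotically redundant for optimal noise prediction. A clipped predictor loses little when the estimated timestep is right, and its error is controlled when the estimate is wrong. This yields the theorem of~\cite{chavez} with a smaller constant, together with a version for arbitrary predictors.

\section*{Limitations and Open Problems}

Our bounds are informative only when $p_d$ is small, which may require a very large dimension if the schedule is fine. Corollary~\ref{cor:arbitrary} concerns a conditioned network wrapped with an estimator. It says nothing about a network retrained without timestep embeddings. The following problems, already raised in~\cite{chavez}, are not addressed here:
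\begin{itemize}
\item replacing exact recovery of the timestep by approximate recovery;
\item weakening assumption~\eqref{eq:energy} for natural images and latent representations;
\item passing from the risk gap to the quality of generated samples.
\end{itemize}

\appendix
\section{Proofs}\label{app:proofs}

\recoverythm*

\begin{proof}
Assume $T\ge2$, since otherwise $p_d=0$. Because $\eps$ is a standard Gaussian vector independent of $\mathbf{x}_0$, we can write $\langle\mathbf{x}_0,\eps\rangle=\|\mathbf{x}_0\|N$ with $N\sim\mathcal{N}(0,1)$, taking $N=\epsilon_1$ when $\mathbf{x}_0=\mathbf{0}$. Expand $\|\Z\|^2$ using~\eqref{eq:forward}. The numbers $\bar\alpha_t$, $1-\bar\alpha_t$ and $2\sqrt{\bar\alpha_t(1-\bar\alpha_t)}$ lie in $[0,1]$, so
\[
\begin{aligned}
|C-1|\,|\Phi_d(\Z)-\bar\alpha_t|
&\le\Big|\frac{\|\Z\|^2}{d}-\bar\alpha_tC-(1-\bar\alpha_t)\Big|\\
&\le\Big|\frac{\|\mathbf{x}_0\|^2}{d}-C\Big|
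+\Big|\frac{\|\eps\|^2}{d}-1\Big|
+\frac{\|\mathbf{x}_0\|}{\sqrt d}\cdot\frac{|N|}{\sqrt d}
\xrightarrow{P}0
\end{aligned}
\]
by~\eqref{eq:energy} and the law of large numbers. Rounding to the nearest noise scale can fail only if $|\Phi_d(\Z)-\bar\alpha_t|\ge\frac12\min_{s\neq s'}|\bar\alpha_s-\bar\alpha_{s'}|$. This threshold is a positive constant and $C\neq1$, so $p_d\to0$. \qed
\end{proof}

\pointwisethm*

\begin{proof}
If $\widehat t_d(\mathbf{z})\neq s$, the bounds $\|\mathbf{e}\|\le m+r$ and $\|g_r(\mathbf{z})\|\le r$ give
\[
\|\mathbf{e}-g_r(\mathbf{z})\|^2\le(m+2r)^2\le2m^2+8r^2 .
\]

If $\widehat t_d(\mathbf{z})=s$, then either $g_r(\mathbf{z})=f(\mathbf{z},s)$ and there is nothing to prove, or $g_r(\mathbf{z})=r\mathbf{u}$ and $f(\mathbf{z},s)=(r+h)\mathbf{u}$ for a unit vector $\mathbf{u}$ and some $h>0$. In the latter case,
\[
\|\mathbf{e}-r\mathbf{u}\|^2-\|\mathbf{e}-(r+h)\mathbf{u}\|^2
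=2h\big(\langle\mathbf{e},\mathbf{u}\rangle-r\big)-h^2
\le2hm-h^2\le m^2 ,
\]
which gives the claim. \qed
\end{proof}

\equivalencethm*

\begin{proof}
A time-dependent predictor may ignore $t$, and the zero predictor has risk $d$. Hence $0\le R_{TD}^{(d)}\le R_{TA}^{(d)}\le d$, and the normalized gap lies in $[0,1]$.

Let $f$ attain $R_{TD}^{(d)}$. Apply Theorem~\ref{thm:pointwise} at $(\mathbf{z},\mathbf{e},s)=(\Z,\eps,t)$ with $m=\|\eps\|^2/(4r)$, which is admissible because $(\|\eps\|-2r)^2\ge0$. Since $\E\|\eps\|^4=3d+d(d-1)=d(d+2)$, taking expectations gives
\[
R_{TA}^{(d)}\le R(g_r)\le R_{TD}^{(d)}+\frac{d(d+2)}{8r^2}+8r^2p_d
\qquad\text{for every } r>0 .
\]
The sum of the last two terms has infimum $2\sqrt{d(d+2)\,p_d}$ over $r>0$, also when $p_d=0$. Dividing by $d$ gives the bound, and Theorem~\ref{thm:recovery} gives the limit. \qed
\end{proof}

\arbitrarycor*

\begin{proof}
Apply Theorem~\ref{thm:pointwise} at $(\Z,\eps,t)$ with $r=\sqrt d$ and $m=\|\eps\|-\sqrt d$. Then $m^2\le(\|\eps\|^2-d)^2/d$, so $\E m^2\le2$. Taking expectations gives $R(g_{\sqrt d})\le R(f)+4+8d\,p_d$. \qed
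\end{proof}

\end{document}
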